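# Decompounding in High Rank: A Cascade of Cutoffs on Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one observation of a random walk on a symmetric space of large rank retains information about the steps. The walk is a Poisson product of random complex reflections, acting on the unitary group, the Lagrangian Grassmannian or a complex Grassmannian, and the unknown is the density of the reflection angle. We prove that the $k$-th Fourier coefficient of this density is lost abruptly at $1/k$ of the mixing time. Before that time it can be estimated from a single observation. After it, any two walks whose first $k-1$ coefficients agree are indistinguishable in total variation, even while both are far from equilibrium. We also find the exact asymptotic minimax risk of decompounding over Sobolev balls, which is attained by one adaptive estimator. Finally, each of these walks becomes indistinguishable from Brownian motion at exactly half its mixing time.

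## I. Introduction

A wave that crosses a scattering medium is transformed a random number of times before it is measured. Decompounding is the task of recovering the law of one transformation from their accumulated effect. It was formulated on the real line by Buchmann and Grübel [1], on compact Lie groups by Said et al. [2], and on compact symmetric spaces by Kennerland [3]. On a compact space the observation tends to the uniform distribution, and both [2] and [3] point out that it therefore loses its memory of the steps. They do not determine which features of the steps are lost, or when.

For a fixed space of dimension $d$ and rank $r$, the paper [3] obtains the rate $m^{-2s/(2s+d)}$ from $m$ observations, and the lower bound $m^{-2s/(2s+r)}$. Both deteriorate as the rank grows. We study the opposite regime, in which the rank tends to infinity and there is only one observation. Here the rank is what makes inference possible, and the loss of information can be described exactly.

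### A. The Cascade in Summary

Each step multiplies a uniformly random line in $\mathbb C^n$ by a phase $e^{i\theta}$. Steps occur at rate $n$, and $\theta$ has an unknown even density $f$ with Fourier coefficients $f_j=\mathbb E\cos j\theta$. Put $a=1-f_1$. Let $\kappa=1$ on the unitary group and $\kappa=2$ on the two Grassmannians. The walk mixes at time
$$t_{\rm mix}=\frac{\log n}{\kappa a}.$$

Our first contribution is Theorem 1. If $f$ and $g$ first differ in their $k$-th coefficient, then the total variation distance between the two walks falls from $1$ to $0$ at time
$$t_{\rm mix}/k .$$
The usual cutoff is thus the last of infinitely many. At time $\beta t_{\rm mix}$ an observation reveals the coefficients with $j<1/\beta$, and its law is asymptotically unaffected by those with $j>1/\beta$.

Our second contribution, Theorem 3, is a central limit theorem in total variation with a sharp threshold. The walk merges with Brownian motion at time $t_{\rm mix}/2$.

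Cutoff *to the uniform distribution* was proved for random rotations and reflections by Rosenthal [4], Porod [5], and Hough and Jiang [6], and for Brownian motion on symmetric spaces by Méliot [7]. Our case $k=1$ is of that known type and serves only to fix the time scale. For $k\ge2$ the transition occurs while both laws are asymptotically singular to the uniform distribution, so it cannot be found by comparing each of them with equilibrium.

The closest analogues we know are additive. Duval [8] studied when a compound Poisson process on $\mathbb R$ ceases to be estimable. Wishart matrices have a total variation transition to Gaussian matrices [9], and Chételat and Wells [10] found a countable family of further transitions.

### B. Extending to Optimal Estimation

Our third contribution is Theorem 2. When $\log\log n\ll t\ll\log n$, the minimax mean squared error over a Sobolev ball of smoothness $s$ and radius $Q$ is
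$$(1+o(1))\,\mathcal C_{s,Q}\Big(\frac{\kappa t}{\log n}\Big)^{2s},$$
with an explicit constant. The optimal estimator uses neither $s$ nor $Q$. Uniform consistency is impossible once $t$ is of order $\log n$. Related moment and deconvolution methods for estimating spectra appear in [11], [12], and a moment-matching lower bound for quantum states appears in [13].

The proofs draw on several known ideas. The limiting spectrum is described by the free Lévy–Khinchin formula of Bercovici and Voiculescu [14], whose matrix models were studied by Cébron [15]. We prove eigenvalue rigidity by adapting to jumps the method of characteristics of Huang and Landon [16] and Adhikari and Landon [17]. We pass from rigidity to total variation by an integration by parts of Malliavin type, followed by a contractive coupling in the manner of Oliveira [18]. Contraction and regularization are also combined for Kac's walk in [19]. The angles are coupled by Zhai's central limit theorem [20].

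### C. Outline

Section II introduces the model and describes the spectrum of one observation. Section III estimates the Fourier coefficients. Section IV constructs the density estimator and proves the lower bounds. Section V makes the comparison with Brownian motion, and Section VI concludes.

### D. Notation and Conventions

Throughout, $n$ is sufficiently large and $L=\log n$. Positive constants $c,C$ may change from line to line. They depend only on the number $Q$ in Assumption 2, except that exponents in bounds of the form $n^{-c}$ may depend on all fixed parameters.

The norm $\|\cdot\|$ is the Hilbert–Schmidt norm for matrices and linear maps. For functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$ it is the quadratic mean with respect to $d\theta/2\pi$. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|X\|_h=(\mathbb E|X|^h)^{1/h}$, and $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$. Indicators are denoted by $\chi$. A dot denotes $z\,\partial/\partial z$. Primes never denote derivatives.

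## II. Background

### A. Preliminaries

Let $G=\mathbf U(n)$. We treat three families at once. In the third, $n$ is even and $J=\operatorname{diag}(I_{n/2},-I_{n/2})$.

| Type | $M$ | Rank | $W(y)$ | $\kappa$ |
|---|---|---|---|---|
| A | $\mathbf U(n)$ | $n$ | $y$ | $1$ |
| AI | $\mathbf U(n)/\mathbf O(n)$ | $n$ | $yy^{\mathsf T}$ | $2$ |
| AIII | $\mathbf U(n)/(\mathbf U(\frac n2)\times\mathbf U(\frac n2))$ | $n/2$ | $yJy^*J$ | $2$ |

In types AI and AIII, $K$ is the displayed subgroup and $\sigma:G\to M$ is the projection. In type A, $\sigma$ is the identity and $K=\mathbf U(n)$ acts by conjugation. The uniform distribution on $M$ is $\lambda_M$.

The unitary matrix $W(y)$ depends only on $\sigma(y)$, and its spectrum determines the $K$-orbit of $\sigma(y)$. In the three cases this follows from the spectral theorem, the real orthogonal diagonalization of symmetric unitary matrices, and the cosine–sine decomposition.

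### B. Compound Processes

For an angle $\theta$ and a unit vector $u\in\mathbb C^n$, let
$$x(\theta,u)=I-wuu^*,\qquad w=1-e^{i\theta}.$$
Note that $\operatorname{Re}w=|w|^2/2$. The vector $u$ will always be uniform on the sphere. The law of $x(\theta,u)$ is then central, meaning invariant under conjugation, so it commutes with every measure under convolution.

For a finite sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, the *product with angles* $\boldsymbol\theta$ is $y=x(\theta_N,u_N)\cdots x(\theta_1,u_1)$, with independent $u_j$. Its law does not depend on the order of the angles.

**Definition 1.** Let $f$ be a probability density on $\mathbb T$. We denote by $\mu^f_t$ the law of a product with a Poisson$(nt)$ number of independent angles of density $f$. Its image on $M$ is $\nu_t^f$.

This is a compound process in the sense of [3]. In types AI and AIII, placing independent uniform elements of $K$ on both sides of each step makes the steps bi-invariant without changing $\nu^f_t$. In type A, central steps are the bi-invariant steps of $(G\times G)/\Delta G$. Unlike [3], we place the density on the angle, and the law of a step on $M$ is singular.

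### C. A Lévy–Khinchin Formula for One Observation

For $W=W(y)$ and $|z|<1$, put
$$\psi(z)=\frac1n\sum_{j\ge1}\operatorname{tr}(W^j)z^j .$$
Given the angles, this function is almost deterministic. To describe it, let $\tilde w$ equal $0$, $w$, $\bar w$ in types A, AI, AIII respectively, and set
$$b_j(\zeta)=\frac{w_j}{1+w_j\zeta}+\frac{\tilde w_j}{1+\tilde w_j\zeta},\qquad B=\frac1n\sum_jb_j,\qquad Z(\zeta)=\frac{\zeta}{1+\zeta}e^{B(\zeta)},$$
$$T=\operatorname{Re}B(0)=\frac\kappa n\sum_j(1-\cos\theta_j)=\frac{\kappa}{2n}\sum_j|w_j|^2 .$$

For $|\zeta|\le1/4$ we have $|B(\zeta)-B(0)|\le4T|\zeta|$. Hence there is an absolute constant $T_0\ge5$ such that, if $T\ge T_0$, then
$$|e^{-B(0)}Z(\zeta)-\zeta|\le|\zeta|/4\qquad\text{for }|\zeta|\le8e^{-T}.\tag{1}$$
By Rouché's theorem, for $|z|\le4$ the equation $Z(\zeta)=z$ has exactly one solution $\Psi(z)$ in this disc. The function $\Psi$ is analytic, and
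$$\tfrac45e^{-T}|z|\le|\Psi(z)|\le\tfrac43e^{-T}|z|.\tag{2}$$
We call $\boldsymbol\theta$ *admissible* if $T_0\le T\le L^3$. No bound is imposed on its length.

**Proposition 1.** Let $y$ be a product with fixed admissible angles. With probability at least $1-n^{-2}$,
$$|\psi(z)-\Psi(z)|\le\frac{CL^8|z|}{n(1-|z|)}\qquad\text{for all }|z|\le1-L^{10}/n,\tag{3}$$
and for every arc $\mathcal I$ the number $\mathcal N(\mathcal I)$ of eigenangles of $W$ in $\mathcal I$ satisfies
$$\Big|\mathcal N(\mathcal I)-n\int_{\mathcal I}\big(1+2\operatorname{Re}\Psi(e^{-i\alpha})\big)\frac{d\alpha}{2\pi}\Big|\le CL^{10}.\tag{4}$$

*Proof.* **Step 1: one reflection.** Fix any $W=W(y)$. Write $R=zW(I-zW)^{-1}$ and $\eta=1-|z|$, so that $\psi=n^{-1}\operatorname{tr}R$. Diagonalizing $W$ gives
$$\frac1n\|I+R\|^2=\frac{1+2\operatorname{Re}\psi}{1-|z|^2},\qquad|\dot\psi|\le|z|\,\frac{1+2\operatorname{Re}\psi}{1-|z|^2}.\tag{5}$$
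Also $\dot R=R(I+R)$ and $\|I+R\|_{\rm op}\le1/\eta$. Wherever $\operatorname{Re}\psi\le C$, it follows that
$$\|R\|+\|I+R\|+\eta\|\dot R\|\le C\sqrt{n/\eta},\qquad\eta|\dot\psi|+\eta^2|\ddot\psi|\le C.\tag{6}$$

For $x=x(\theta,u)$ we have $W(xy)=xW\tilde x$, where $\tilde x=I-\tilde w\tilde u\tilde u^*$. Here $\tilde u=\bar u$ in type AI and $\tilde u=Ju$ in type AIII. Define
$$\delta=u^*Ru-\psi,\quad\tilde\delta=\tilde u^*R\tilde u-\psi,\quad\phi=u^*R\tilde u,\quad\tilde\phi=\tilde u^*(I+R)u,$$
with the last three set to zero in type A.

All four have mean zero for every $z$. This is clear for $\delta$ and $\tilde\delta$. In type AI, replacing $u$ by $iu$ changes the signs of $\phi$ and $\tilde\phi$. In type AIII, $\operatorname{tr}(W^jJ)=0$ for all $j\ge0$, because $W^jJ$ is a palindromic word of odd length in the traceless involutions $J$ and $yJy^*$, and so is conjugate to one of them.

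Let $\mathcal M$ be the maximum of $\sqrt{n\eta}\,(|F|+\eta|\dot F|)$ over these four functions $F$. Under (6),
$$\|\mathcal M\|_h\le Ch\qquad(h\ge2).\tag{7}$$
To see this, extend a centred quadratic form $F$ homogeneously from the sphere, and let $\mathsf g$ be a standard complex Gaussian vector. Independence of its length and direction, followed by Gaussian hypercontractivity, gives $n\|F(u)\|_h\le\|F(\mathsf g)\|_h\le Ch\|F(\mathsf g)\|_2$. The last norm is at most a constant times the Hilbert–Schmidt norm of the matrix of the form.

Now write
$$I-zxW\tilde x=x(I-zW)\big(I-\bar w(I+R)uu^*+\tilde wR\tilde u\tilde u^*\big).$$
The last factor is a perturbation of $I$ of rank at most two. Computing its determinant and using $e^{i\theta}\bar w=-w$, we obtain
$$\frac{\det(I-zxW\tilde x)}{\det(I-zW)}=\big(1+w(\psi+\delta)\big)\big(1+\tilde w(\psi+\tilde\delta)\big)-w\tilde w\phi\tilde\phi .$$
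Suppose that $|\psi|\le1/4$. The right side equals $(1+w\psi)(1+\tilde w\psi)(1+\ell+q)$, where
$$v=\frac w{1+w\psi},\quad\tilde v=\frac{\tilde w}{1+\tilde w\psi},\quad\ell=v\delta+\tilde v\tilde\delta,\quad q=v\tilde v(\delta\tilde\delta-\phi\tilde\phi).$$
We have $\mathbb E\dot\ell=0$, and by (6),
$$|\ell|+\eta|\dot\ell|\le\frac{C|w|\mathcal M}{\sqrt{n\eta}},\qquad|q|+\eta|\dot q|\le\frac{C|w|^2\mathcal M^2}{n\eta}.\tag{8}$$
Since $\psi=-n^{-1}z\partial_z\log\det(I-zW)$, the reflection changes $\psi(z)$ by
$$-\frac1nb(\psi)\dot\psi-\frac1n\dot\ell+O\Big(\frac{|w|^2\mathcal M^2}{n^2\eta^2}\Big),\qquad\text{provided }|w|\mathcal M\le\frac{\sqrt{n\eta}}L.\tag{9}$$

**Step 2: characteristics.** Fix $z$ with $0<|z|\le1-L^{10}/n$, and put $\zeta=\Psi(z)$, so that $|\zeta|\le1/8$. Define
$$z_0=\frac{\zeta}{1+\zeta},\qquad z_j=z_{j-1}e^{b_j(\zeta)/n},\qquad\eta_j=1-|z_j|.$$
Then $z_N=z$, and
$$\omega_j:=\log\Big|\frac{z_j}{z_{j-1}}\Big|=\frac{\frac12+\operatorname{Re}\zeta}{n}\Big(\frac{|w_j|^2}{|1+w_j\zeta|^2}+\frac{|\tilde w_j|^2}{|1+\tilde w_j\zeta|^2}\Big)\tag{10}$$
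lies between $c|w_j|^2/n$ and $C|w_j|^2/n$. In particular $\eta_j$ is nonincreasing and $\eta_j\ge L^{10}/n$.

Let $\psi_j$ correspond to the product of the first $j$ reflections, and put $e_j=\psi_j(z_j)-\zeta$. Then $e_0=0$. Let $j_*$ be the first $j$ with $|e_j|>1/L$, or $N$ if there is none. The event $\{j\le j_*\}$ depends only on $u_1,\dots,u_{j-1}$.

Suppose that $j\le j_*$. The curve $z_{j-1}e^{rb_j(\zeta)/n}$, $0\le r\le1$, has length $O(1/n)$. By Harnack's inequality for the positive harmonic function $1+2\operatorname{Re}\psi_{j-1}$, the bounds (6) hold along it. Writing $\psi$ and $\dot\psi$ for the values of $\psi_{j-1}$ and $\dot\psi_{j-1}$ at $z_j$, Taylor's formula gives
$$\psi-\psi_{j-1}(z_{j-1})=\frac1nb_j(\zeta)\dot\psi+O\Big(\frac{\omega_j}{n\eta_j^2}\Big),\qquad|\psi-\zeta|\le|e_{j-1}|+\frac C{n\eta_j}\le\frac2L.\tag{11}$$
By (5) and (10),
$$\frac1n|b_j(\zeta)-b_j(\psi)|\,|\dot\psi|\le\gamma_j|\psi-\zeta|,\qquad\gamma_j:=\Big(1+\frac CL\Big)\frac{2|z_j|\omega_j}{1-|z_j|^2}.\tag{12}$$
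The numbers $\gamma_j$ are deterministic. Since $\omega_j\le C/n$ and $\eta_j\ge L^{10}/n$, each is at most $(1+C/L)\int_{|z_{j-1}|}^{|z_j|}2(1-r^2)^{-1}dr$. Therefore
$$\sum_{j<i\le l}\gamma_i\le\log\frac{\eta_j}{\eta_l}+C,\qquad\sum_j\gamma_j\le CL,\qquad\sum_j\frac{\omega_j}{\eta_j}\le C(T+L)\le CL^3.\tag{13}$$

**Step 3: summing the errors.** Let $\mathcal M_j$ and $\ell_j$ be the quantities of Step 1 for the $j$-th reflection, evaluated at $z_j$. Take $h=L^2$. Outside an event of probability $CnL^3e^{-h}$,
$$\max_{j\le j_*}|w_j|\mathcal M_j\le L^4,\qquad\sum_{j\le j_*}\frac{\omega_j}{\eta_j}(1+\mathcal M_j^2)\le CL^7,\qquad\max_{l\le j_*}\Big|\sum_{j\le l}\eta_j\dot\ell_j\Big|\le CL^6.\tag{14}$$
Each bound follows from Markov's inequality for the $h$-th moment. By (7), the first fails with probability at most $\sum_j(Ch|w_j|/L^4)^h\le e^{-h}\sum_j|w_j|^2$. The sum in the second has $\|\cdot\|_h$-norm at most $Ch^2L^3$, by (7), (13) and Minkowski's inequality. The third concerns a martingale, and the inequalities of Doob and Burkholder, together with (8), bound the norm of its maximum by $Ch^2(\sum_j\omega_j/\eta_j)^{1/2}\le Ch^2L^{3/2}$.

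Assume (14). Then (9) applies at every step up to $j_*$. Add (9) and (11), use (12), and sum over $j$. Since $1/\eta_j$ is nondecreasing, summation by parts gives $|\sum_{j\le l}\dot\ell_j|\le CL^6/\eta_l$. Thus
$$|e_l|\le\sum_{j\le l}\gamma_j|e_{j-1}|+\frac{CL^7}{n\eta_l}\qquad(l\le j_*).$$
The discrete Grönwall inequality and (13) yield
$$|e_l|\le\frac{CL^7}n\Big(\frac1{\eta_l}+\sum_{j\le l}\frac{\gamma_j}{\eta_j}\cdot\frac{\eta_j}{\eta_l}\Big)\le\frac{CL^8}{n\eta_l}<\frac1L.$$
Hence $j_*=N$ and $|\psi_N(z)-\Psi(z)|\le CL^8/(n\eta_N)$.

Apply this on a net of mesh $n^{-3}$. The derivatives of $\psi$ and $\Psi$ are at most $n^2$ in the region considered, so the bound extends to all $z$ there. The Schwarz lemma on $|z|\le1/2$ supplies the factor $|z|$ in (3).

**Step 4: arcs.** Subtract the measure integrated in (4) from the empirical distribution of the eigenangles, and let $\Phi$ be the periodic primitive of the difference with mean zero. Put $\eta=L^{10}/n$. The Poisson integral of $\Phi$ at radius $1-\eta$ equals
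$$-\frac1\pi\operatorname{Im}\int_0^{1-\eta}(\psi-\Psi)(re^{-i\alpha})\frac{dr}r=O(L^9/n).$$
The function $\Phi(\alpha)+\alpha$ is nondecreasing, and the Poisson kernel gives mass at least $3/4$ to an interval of length $C\eta$. Place this interval immediately to the right of a point where $\Phi$ is nearly $\sup|\Phi|$, or immediately to the left of one where it is nearly $-\sup|\Phi|$. The Poisson integral at its centre has modulus at least $\frac12\sup|\Phi|-C\eta$. Hence $\sup|\Phi|\le CL^{10}/n$, which proves (4). ∎

## III. Fourier Coefficient Estimators

### A. Statistical Assumptions

**Assumption 1.** We observe one point of $M$ with law $\nu^f_t$, and $t$ is known.

**Assumption 2.** The density $f$ belongs to the convex class $\mathcal F$ of even probability densities on $\mathbb T$ with $\|f-1\|\le Q$.

Evenness is the inverse invariance assumed in [2] and [3]. We write $a=a(f)=1-f_1$.

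By Cauchy–Schwarz, a set of small measure has small probability under $f$, uniformly over $\mathcal F$. There is therefore $c_0=c_0(Q)>0$ such that
$$\mathbb P(|w|\ge c_0)\ge\tfrac12,\qquad|f_j|\le1-c_0\quad(j\ne0).\tag{15}$$
In particular $c_0\le a\le2$. By Parseval's identity, a sum of $N$ independent angles is within $Q(1-c_0)^{N-1}$ of the uniform law in total variation.

Let $t_0=t_0(Q)$ be a sufficiently large constant. Under $\mu_t^f$, the variable $T$ has mean $\kappa at$ and variance at most $16t/n$. So for $t_0\le t\le L^2$,
$$\mathbb P\big(\boldsymbol\theta\text{ is admissible and }|T-\kappa at|\le1\big)\ge1-16L^2/n.\tag{16}$$

### B. Estimation from One Observation

If $\operatorname{tr}W\ne0$, then $\psi$ is invertible near $0$. Define numbers $\hat B_j$ and estimators $c_n(l)$ by
$$\log\frac{(1+\zeta)\psi^{-1}(\zeta)}\zeta=\sum_{j\ge1}\hat B_j(-\zeta)^{j-1},\qquad c_n(l)=1+\frac1{\kappa t}\sum_{j=1}^l(-1)^j\binom lj\operatorname{Re}\hat B_j.$$
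The branch of the logarithm does not affect $c_n(l)$. If $\operatorname{tr}W=0$, put $c_n(l)=0$. The argument of the logarithm is Voiculescu's $S$-transform of the observed spectrum.

If $\psi$ were equal to $\Psi$, we would have $\operatorname{Re}\hat B_j=\frac\kappa n\operatorname{Re}\sum_iw_i^j$. By the binomial theorem, $c_n(l)$ would then equal
$$c^{\rm emp}(l)=1+\frac1{nt}\sum_i(\cos l\theta_i-1).$$

**Proposition 2.**

(i) Suppose that the angles are admissible, $e^T\le n/L^9$, and (3) holds. Then for all $l\ge1$,
$$|c_n(l)-c^{\rm emp}(l)|\le\frac{CL^8(9e^T)^l}{nt}.$$

(ii) For $f\in\mathcal F$, $t_0\le t\le L^2$ and $l\ge1$,
$$\mathbb E\min\{1,|c_n(l)-f_l|^2\}\le L^C\Big(\frac1n+\frac{(25e^{\kappa at})^{2l}}{n^2}\Big).$$

*Proof.* (i) On $|z|\le1/2$ we have $|\psi-\Psi|\le\varepsilon:=CL^8/n$, and $\varepsilon e^T\le C/L$. Let $|\zeta|\le e^{-T}/8$. By (2) and Rouché's theorem, the equation $\psi(z)=\zeta$ has exactly one solution with $|z|<1/2$. It satisfies $z=Z(\Psi(z))$ and $|\Psi(z)-\zeta|\le\varepsilon$.

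By (1), $Z$ is $Ce^T$-Lipschitz on the disc of radius $4e^{-T}$. Hence $|\psi^{-1}(\zeta)-Z(\zeta)|\le C\varepsilon e^T$. On the circle $|\zeta|=e^{-T}/8$ we have $|Z|\ge3/32$, so the maximum principle gives $|\psi^{-1}/Z-1|\le C\varepsilon e^T$ inside it. Cauchy's estimates for $\log(\psi^{-1}/Z)$ bound the error in $\operatorname{Re}\hat B_j$ by $C\varepsilon(8e^T)^j$. Summing with binomial weights proves (i).

(ii) The claim is trivial if $e^{\kappa at+1}>n/L^9$. Otherwise combine (i), (16) and Proposition 1 with the fact that $c^{\rm emp}(l)$ has mean $f_l$ and variance at most $4/(nt)$. ∎

## IV. Decompounding Estimators

Let $c_n^\circ(l)$ be the point of $[-1,1]$ nearest to $c_n(l)$. Set $\hat a=1-c_n^\circ(1)$ and
$$\hat k=\Big\lfloor\min\Big\{L,\frac{(1-t^{-1/2})L}{\kappa\hat at}\Big\}\Big\rfloor,\qquad\hat f_n(\theta)=1+2\sum_{l=1}^{\hat k}c^\circ_n(l)\cos l\theta.\tag{17}$$
For $s>0$, let $H^s(Q)\subset\mathcal F$ consist of the even densities with $|f|_s^2:=\sum_{l\ne0}|l|^{2s}f_l^2\le Q^2$. Define
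$$\mathcal C_{s,Q}=\sup_{f\in H^s(Q)}a(f)^{2s}\big(Q^2-|f|_s^2\big).$$
When $Q^2\le1/2$, this is the maximum of $(1+x)^{2s}(Q^2-2x^2)$ over $0\le x\le Q/\sqrt2$.

**Proposition 3.** If $t\to\infty$ and $t=o(L)$, then
$$\sup_{f\in H^s(Q)}\mathbb E\|\hat f_n-f\|^2\le(\mathcal C_{s,Q}+o(1))(\kappa t/L)^{2s}.$$

*Proof.* Put $k_*=L/(\kappa at)$, which tends to infinity uniformly in $f$. By Proposition 2, $|\hat a-a|\le n^{-1/4}$ outside an event of probability $n^{-1/3}$, on which the loss is at most $CL$. Off that event, $\hat k=(1+o(1))k_*$ and $\hat k\le(1-\frac12t^{-1/2})k_*$. For $l$ up to the latter bound,
$$\frac{(25e^{\kappa at})^l}n\le\exp\Big(-\frac L{2\sqrt t}+\frac{CL}t\Big)\le e^{-\sqrt L/4}.$$
The total estimation error is thus smaller than every negative power of $L$, and
$$\mathbb E\|\hat f_n-f\|^2\le(1+o(1))\Big(\frac{\kappa t}L\Big)^{2s}a^{2s}\sum_{|l|>k_*/2}|l|^{2s}f_l^2+o(L^{-2s}).$$
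Every sequence in $H^s(Q)$ has a subsequence converging in norm to some $f^*\in H^s(Q)$. Along it $a\to a(f^*)$, and the upper limit of the last sum is at most $Q^2-|f^*|_s^2$. The claim follows. ∎

### A. Comparing Two Walks Before They Mix

By rigidity, two products with nearly the same function $\Psi$ lie on nearby $K$-orbits. A common stretch of the walk then hides the remaining difference. The three lemmas used in this subsection are proved in Section IV-C.

Call a central probability measure $\mu$ on $G$ *$\varepsilon$-smooth* if
$$\|\delta_{e^A}*\mu-\mu\|_{\rm TV}\le\varepsilon\sqrt n\,\|A\|+C/n\qquad\text{for all }A\in\mathfrak{su}(n).\tag{18}$$
Lemma 3 shows that $\mu^f_\tau$ is $CLe^{-a\tau/3}$-smooth for $\tau\ge t_0$. Below, $\|\cdot\|_\infty$ is the supremum on the closed unit disc.

**Proposition 4.** Let $y,y'$ be products with jointly distributed random angles $\boldsymbol\theta,\boldsymbol\theta'$. Let $\xi$ be independent of them, with an $\varepsilon$-smooth law. Let $\mathcal E$ be an event, determined by the angles, on which both sequences are admissible and have the same sum modulo $2\pi$. Then the total variation distance between the laws of $\sigma(\xi y)$ and $\sigma(\xi y')$ is at most
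$$C\varepsilon\big(L^{10}+n\,\mathbb E[\chi_{\mathcal E}\|\Psi-\Psi'\|_\infty]\big)+\mathbb P(\mathcal E^c)+C/n.$$

*Proof.* For fixed $y$, let $\mathcal K(y)$ be the law of $U\cdot\sigma(\xi y)$, with $U$ uniform on $K$. Since $\xi$ is central, $\mathcal K(y)$ depends only on the $K$-orbit of $\sigma(y)$. The two laws to be compared are $K$-invariant, so they equal $\mathbb E\mathcal K(y)$ and $\mathbb E\mathcal K(y')$.

Suppose that $\mathcal E$ occurs and that (4) holds for both products. Then $\det y=\det y'$, and Lemma 2 applies with $D=\lceil CL^{10}+2n\|\Psi-\Psi'\|_\infty\rceil$. It gives $A\in\mathfrak{su}(n)$ with $\|A\|\le CD/\sqrt n$ and $\mathcal K(y')=\mathcal K(e^Ay)$. By (18),
$$\|\mathcal K(y')-\mathcal K(y)\|_{\rm TV}\le C\varepsilon D+C/n.$$
Take expectations and use Proposition 1. ∎

**Proposition 5.** Let $f,g\in\mathcal F$ satisfy $f_j=g_j$ for $1\le j<k$, where $2\le k\le L$. If $t_0\le\tau\le t/2$ and $t\le L^2$, then
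$$\|\nu_t^f-\nu_t^g\|_{\rm TV}\le L^Ce^{-a\tau/3}\Big(1+n\big(44e^{-\kappa a(t-\tau)}\big)^k\Big)+n^{-1/2}.\tag{19}$$
The same bound with $k=1$ holds for $\|\nu_t^f-\lambda_M\|_{\rm TV}$.

*Proof.* By symmetry it suffices to compare $f$ with $(f+g)/2$. There is a convex combination $f'$ of $f$ and $g$ such that
$$\mu_t^f=\mu_\tau^f*\mu^f_{t-\tau},\qquad\mu_t^{(f+g)/2}=\mu_\tau^f*\mu_{t-\tau}^{f'}.$$
We apply Proposition 4 with $\xi\sim\mu^f_\tau$. Give both angle sequences the same Poisson length $N$, with mean $n(t-\tau)$, and put
$$\Delta_l=\sum_{j=1}^N\big(e^{il\theta_j}-e^{il\theta_j'}\big).$$

The low-frequency fluctuations of the angles are visible in the observation, so they must be coupled closely. We use [20, Theorem 1.1]: a sum of $N$ i.i.d. centred vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centred Gaussian vector of the same covariance at root mean square distance at most $5\sqrt d\,b(1+\log N)$.

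The vector $(\cos l\theta,\sin l\theta)_{1\le l<k/2}$ has the same mean and covariance under $f$ and $f'$, because these involve only frequencies below $k$. Given $N>\lceil L^2\rceil$, couple the first $N-\lceil L^2\rceil$ angles of the two sequences through a common Gaussian vector. Given these, couple the remaining angles so that the total sums agree modulo $2\pi$. By (15), the whole construction succeeds with probability at least $1-C/n$. We obtain
$$\mathbb E|\Delta_l|\le\begin{cases}CL^2,&l<k/2,\\2\sqrt{nt},&k/2\le l<k,\\2nt,&l\ge k.\end{cases}$$
The middle bound uses only the equality of the means.

Let $\mathcal E$ be the event that the sums agree and that both sequences lie in the event in (16). Then $\mathbb P(\mathcal E^c)\le CL^2/n$. On $\mathcal E$, Lemma 1 applies with $\rho=22e^{-\kappa a(t-\tau)}\le1/4$. In its notation, $S_j-S'_j=\sum_{l=1}^j(-1)^l\binom jl\Delta_l$. Since $\sum_j\binom jl\rho^j\le C(2\rho)^l$,
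$$n\,\mathbb E[\chi_{\mathcal E}\|\Psi-\Psi'\|_\infty]\le C\big(L^2+\sqrt{nt}\,(2\rho)^{k/2}+nt(2\rho)^k\big)\le CL^2\big(1+n(2\rho)^k\big).$$
This proves (19).

For the last assertion, we first note that
$$\|\nu^f_{t'}-\lambda_M\|_{\rm TV}\le C/n\qquad(t'\ge L^2).\tag{20}$$
Indeed, every element of $\mathbf{SU}(n)$ is $e^A$ with $A\in\mathfrak{su}(n)$ and $\|A\|\le2\pi\sqrt n$. By Lemma 3, $\mu^f_{t'}$ is within $C/n$ of its average over $\mathbf{SU}(n)$-translates. That average is determined by the law of the determinant, which is within $C/n$ of uniform by (15).

Now apply Proposition 4 with $\xi\sim\mu_\tau^f$, $y\sim\mu^f_{t-\tau}$ and $y'\sim\mu^f_{L^2}$, coupling only the sums of the angles. With $\mathcal E$ as before, (2) gives $\|\Psi-\Psi'\|_\infty\le Ce^{-\kappa a(t-\tau)}$ on $\mathcal E$. Together with (20), this completes the proof. ∎

### B. The Cascade and the Minimax Risk

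**Theorem 1.** Let $f\ne g$ be even, square integrable probability densities on $\mathbb T$. Let $k\ge1$ be the first index with $f_k\ne g_k$, and let $a=\min\{a(f),a(g)\}$. Fix $\beta>0$ and put $t=\beta\log n/(\kappa a)$. Then, on each of the three families of spaces,
$$\lim_{n\to\infty}\|\nu^f_t-\nu^g_t\|_{\rm TV}=\begin{cases}1,&\beta<1/k,\\0,&\beta>1/k.\end{cases}$$
The same limits hold for samples of $m=n^{o(1)}$ independent observations. They also hold with $\lambda_M$ in place of $\nu_t^g$, taking $k=1$ and $a=a(f)$.

*Proof.* Suppose that $\beta>1/k$. Take $\tau=\varepsilon t$, where $0<\varepsilon\le1/2$ and $(1-\varepsilon)\beta k>1$. Proposition 5 bounds the distance by $n^{-c}$; for $k=1$, compare both laws with $\lambda_M$. With $m$ observations the distance is at most $mn^{-c}$.

Suppose that $\beta<1/k$. If $k\ge2$, then $a(f)=a(g)$. By Proposition 2, $c_n(k)$ converges in probability to $f_k$ under one law and to $g_k$ under the other.

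If $k=1$, say $a=a(f)<a(g)$. By (3), $|\operatorname{tr}W|=ne^{-T}+O(L^8)$. With probability tending to one, this is at least $cn^{1-\beta}$ under $\nu_t^f$ and is $o(n^{1-\beta})$ under $\nu_t^g$. It is $O(L^8)$ under $\nu^f_{L^2}$, and hence under $\lambda_M$ by (20). ∎

**Theorem 2.** Let $s,Q>0$. If $t/\log\log n\to\infty$ and $t/\log n\to0$, then
$$\inf_{\hat f}\sup_{f\in H^s(Q)}\mathbb E\|\hat f-f\|^2=(1+o(1))\,\mathcal C_{s,Q}\Big(\frac{\kappa t}{\log n}\Big)^{2s},$$
where the infimum is over all estimators based on one observation. The estimator (17) attains this risk for all $s$ and $Q$ simultaneously. If $\liminf t/\log n>0$, the minimax risk is bounded away from zero.

*Proof.* Proposition 3 gives the upper bound. For the lower bound, fix $0<\varepsilon<1$ and a strictly positive trigonometric polynomial $f^0\in H^s(Q)$. With $a=a(f^0)$, put
$$k=\Big\lceil\frac{(1+\varepsilon)L}{\kappa at}\Big\rceil,\qquad\gamma^2=k^{-2s}\big(Q^2-|f^0|_s^2\big),\qquad f^\pm=f^0\pm\sqrt2\,\gamma\cos k\theta.$$
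Since $k\to\infty$, both $f^\pm$ eventually belong to $H^s(Q)$.

Apply (19) with $\tau=\varepsilon t/3$. We have $44^k=n^{o(1)}$ and $(1+\varepsilon)(1-\varepsilon/3)>1$, so
$$\|\nu_t^{f^+}-\nu_t^{f^-}\|_{\rm TV}\le2L^Ce^{-a\varepsilon t/9}+n^{-1/2}\longrightarrow0.$$
Every estimator satisfies $\|\hat f-f^+\|^2+\|\hat f-f^-\|^2\ge2\gamma^2$. Integrating against the minimum of the two laws shows that its maximal risk is at least $(1-o(1))\gamma^2$.

Now let $\varepsilon\to0$ and take the supremum over $f^0$. This gives the constant $\mathcal C_{s,Q}$, because Fejér means, mixed with a small multiple of the uniform density, approximate any $f\in H^s(Q)$ without increasing $|f|_s$.

If $\liminf t/L>0$, take $f^0=1$ and a large fixed $k$. The two laws merge by (19) with $\tau=t/2$ when $t\le L^2$, and by (20) otherwise. The same argument gives a positive lower bound. ∎

### C. Proofs of Lemmas

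**Lemma 1.** Let $\boldsymbol\theta,\boldsymbol\theta'$ be admissible, with $8\max\{e^{-T},e^{-T'}\}\le\rho\le1/4$. Put $S_j=\sum_iw_i^j$, and define $S_j'$ likewise. Then
$$n\|\Psi-\Psi'\|_\infty\le C\sum_{j\ge1}\rho^j|S_j-S_j'|.$$

*Proof.* On $|\zeta|\le\rho$ we have $|B-B'|\le\varepsilon:=\frac2n\sum_j\rho^{j-1}|S_j-S'_j|$. If $\varepsilon>1/2$, the claim follows from (2).

Otherwise $|T-T'|\le1/2$. For $|z|\le1$, the point $\zeta=\Psi'(z)$ then lies in the disc in (1), and $Z(\zeta)=ze^{B(\zeta)-B'(\zeta)}$. Hence $\Psi'(z)=\Psi(ze^{B(\zeta)-B'(\zeta)})$. By (2) and Cauchy's estimate, $\Psi$ is $C\rho$-Lipschitz on $|z|\le2$. So $|\Psi'(z)-\Psi(z)|\le C\rho\varepsilon$. ∎

**Lemma 2.** Let $y,y'\in G$ have equal determinants, and let $D\ge1$ be an integer. Suppose that the eigenangle counts of $W(y)$ and $W(y')$ satisfy, for every arc,
$$|\mathcal N(\mathcal I)-\mathcal N'(\mathcal I)|\le D,\qquad\mathcal N(\mathcal I)\ge\frac{n|\mathcal I|}{4\pi}-D.$$
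Then there is $A\in\mathfrak{su}(n)$ with $\|A\|\le CD/\sqrt n$ such that $\sigma(e^Ay)$ and $\sigma(y')$ lie in the same $K$-orbit.

*Proof.* List the eigenangles as nondecreasing sequences $(\alpha_j)_{j\in\mathbb Z}$ and $(\alpha_j')_{j\in\mathbb Z}$, with $\alpha_{j+n}=\alpha_j+2\pi$ and likewise for $\alpha'$. We can arrange that $\sum_{j=1}^n(\alpha'_j-\alpha_j)=0$. In types A and AI, this sum is a multiple of $2\pi$, and shifting the labels by one changes it by $2\pi$. In type AIII, use the symmetric labelling $0\le\alpha_1\le\dots\le\alpha_{n/2}\le\pi$, $\alpha_{1-j}=-\alpha_j$, for both spectra.

Let $F(x)=\max\{j:\alpha_j\le x\}$, and define $F'$ similarly. The periodic function $F-F'$ has mean zero and oscillation at most $D$. Hence $|F-F'|\le D$, which gives $\alpha_{j-D}\le\alpha_j'\le\alpha_{j+D}$.

The open interval $(\alpha_j,\alpha_{j+D})$ contains fewer than $D$ points. Its length is therefore at most $8\pi D/n$, by hypothesis if $D<n$ and by periodicity otherwise. Thus $|\alpha'_j-\alpha_j|\le8\pi D/n$.

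In types A and AI, write $W(y)=U\operatorname{diag}(e^{i\alpha_j})U^{-1}$ with $U\in K$, and take $A=\frac i\kappa U\operatorname{diag}(\alpha_j'-\alpha_j)U^{-1}$.

In type AIII, write $y=U\exp(\frac12\sum_{j=1}^{n/2}\alpha_jE_j)U'$ with $U,U'\in K$, where $E_j$ generates the rotations of the coordinates $j$ and $j+n/2$. Take $A=\frac12U\sum_{j=1}^{n/2}(\alpha'_j-\alpha_j)E_jU^{-1}$.

In each case $A$ is traceless, and $W(e^Ay)$ has the spectrum of $W(y')$. ∎

**Lemma 3.** For $f\in\mathcal F$ and $\tau\ge t_0$, the measure $\mu_\tau^f$ is $CLe^{-a\tau/3}$-smooth.

*Proof.* In Steps 1–3 we fix $N=C_1n$ angles with $|w_j|\ge c_0$, where $C_1\ge6$ is a large absolute integer. We show that their product $y$ has a $CL$-smooth law. Regard $y$ as a function of the projections $P_j=u_ju_j^*$, on the manifold $(\mathbb{CP}^{n-1})^N$ with the Hilbert–Schmidt metric.

**Step 1: nondegeneracy.** On $\mathfrak{su}(n)$ define
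$$\Pi_jH=P_jH(I-P_j)+(I-P_j)HP_j,\qquad\Gamma_j=\sum_{i\le j}\Pi_i,\qquad\Gamma=\Gamma_N.$$
Each $\Pi_j$ is an orthogonal projection, and
$$\langle\Gamma H,H\rangle=2\sum_j\big(\|Hu_j\|^2-|u_j^*Hu_j|^2\big).$$

Let $\Sigma=\sum_jP_j$. For a fixed unit vector $e$, the variables $n|e^*u_j|^2$ are independent and uniformly subexponential, with mean one. Bernstein's inequality and a $\frac14$-net of the sphere with at most $9^{2n}$ points show that $C_1/2\le\Sigma\le2C_1$ with probability at least $1-e^{-n}$.

Next let $O$ be the off-diagonal part of the Gram matrix of the $P_j-I/n$. For $i\ne j$ we have $O_{ij}=|u_i^*u_j|^2-1/n$ and $\|O_{ij}\|_4\le C/n$. For distinct $i,j,l$,
$$\mathbb E[O_{ij}O_{jl}\mid u_i,u_l]=\frac{O_{il}}{n(n+1)}.$$
In $\mathbb E\operatorname{tr}O^4$, each term with four distinct indices is therefore at most $Cn^{-6}$. There are at most $Cn^3$ other terms, each at most $Cn^{-4}$. Thus $\|O\|_{\rm op}\le1$ with probability at least $1-C/n$. In that case the Gram matrix has operator norm at most $2$, so $\sum_j|u_j^*Hu_j|^2\le2\|H\|^2$ for traceless $H$. We conclude that
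$$\mathbb P(\Gamma\ge2,\ \Sigma\le2C_1)\ge1-C/n.$$

Choose $\varphi\in[0,1]$ as a fixed Lipschitz function of $\lambda_{\min}(\Gamma)$ and $\|\Sigma\|_{\rm op}$. Let it equal $1$ on this event and vanish unless $\Gamma\ge1$ and $\Sigma\le3C_1$. It is invariant under simultaneous conjugation of the $P_j$, and its Lipschitz constant on the manifold is at most $C\sqrt N$.

**Step 2: a vector field that translates $y$.** For $H\in\mathfrak{su}(n)$, put $\Lambda_j=H/\bar w_j+\Gamma_{j-1}H$. Let $X_H$ be the vector field with components
$$X_HP_j=(I-P_j)\Lambda_jP_j+P_j\Lambda_j^*(I-P_j).$$
For $x_j=I-w_jP_j$, the identity $-w_j/\bar w_j=e^{i\theta_j}$ gives
$$X_Hx_j=[\Gamma_{j-1}H,x_j]+(\Pi_jH)x_j.$$
By induction, $X_H(x_j\cdots x_1)=(\Gamma_jH)x_j\cdots x_1$. Hence the field $Y=X_{\Gamma^{-1}A}$ satisfies $Yy=Ay$. For smooth $F:G\to[0,1]$, integration by parts gives
$$\frac d{dr}\mathbb E[\varphi F(e^{rA}y)]=-\mathbb E\big[F(e^{rA}y)\operatorname{div}(\varphi Y)\big].$$
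It therefore suffices to prove
$$\mathbb E|\operatorname{div}(\varphi Y)|\le CL\sqrt n\,\|A\|.\tag{21}$$

**Step 3: the divergence.** The projective action of an invertible matrix $\mathsf B$ on $\mathbb{CP}^{n-1}$ has Jacobian $|\det\mathsf B|^2\|\mathsf Bu\|^{-2n}$. The matrix $\Lambda_j$ is traceless and does not depend on $P_j$. So for constant $H$,
$$\operatorname{div}X_H=-2n\sum_j\operatorname{Re}(u_j^*\Lambda_ju_j)=\langle\Theta,H\rangle,\qquad\Theta=in\sum_jr_j(P_j-I/n).$$
Here the $r_j$ are deterministic real numbers with $|r_j|\le2/c_0$; the skew-Hermitian term $\Gamma_{j-1}H$ contributes nothing. By independence, $\mathbb E\|\Theta\|^2\le Cn^3$.

Let $\mathcal X$ be the linear map $H\mapsto X_H$. Let $\mathcal D_H$ send a tangent vector $V$ to $(\partial_V\Gamma)H$. With $H=\Gamma^{-1}A$, the product rule gives
$$\operatorname{div}(\varphi Y)=Y\varphi+\varphi\langle\Theta,H\rangle-\varphi\operatorname{Tr}(\Gamma^{-1}\mathcal D_H\mathcal X),\tag{22}$$
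where the trace is taken on $\mathfrak{su}(n)$. We claim that, on the support of $\varphi$,
$$\|\mathcal X\|_{\rm op}\le CL,\qquad\|\mathcal D_H\|\le C\sqrt n\,\|H\|.\tag{23}$$

For the first bound, note that $\|X_HP_j\|^2\le2\|\Lambda_ju_j\|^2$ and $\sum_j\|Hu_j\|^2\le C\|H\|^2$. Let $\mathsf U$ and $\mathsf H$ be the matrices with columns $u_j$ and $(I-P_j)Hu_j$. Then $\|\mathsf U\|_{\rm op}\le C$ and $\|\mathsf H\|\le C\|H\|$. The matrix with columns $(\Gamma_{j-1}H)u_j$ is
$$\mathsf H\operatorname{up}(\mathsf U^*\mathsf U)-\mathsf U\operatorname{up}(\mathsf H^*\mathsf U),$$
where $\operatorname{up}$ keeps the strictly upper triangular part. This operation does not increase the Hilbert–Schmidt norm. It increases the operator norm by a factor of at most $\lceil\log_2N\rceil$, because repeated halving splits the triangle into that many families of blocks with disjoint rows and columns. The first bound follows.

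For the second, a tangent vector $V$ in the $j$-th factor satisfies
$$\mathcal D_HV=VH+HV-2VHP_j-2P_jHV,$$
so $\|\mathcal D_HV\|\le6\|HV\|$. An orthonormal basis of that tangent space consists of the vectors $V=(eu_j^*+u_je^*)/\sqrt2$, with $e$ in a real orthonormal basis of the complex hyperplane $u_j^\perp$. For these, $\|HV\|^2=\frac12(\|He\|^2+\|Hu_j\|^2)$. Thus
$$\|\mathcal D_H\|^2\le C\sum_j\big(\|H\|^2+n\|Hu_j\|^2\big)\le Cn\|H\|^2.$$

Since $\|\Gamma^{-1}\|\le n$, (23) bounds the trace in (22) by $CLn^{3/2}\|A\|$. Also $|Y\varphi|\le CL\sqrt n\|A\|$. The divergence is linear in $A$, so we may write
$$\operatorname{div}(\varphi Y)=\langle\Xi,A\rangle,\qquad\mathbb E\|\Xi\|^2\le CL^2n^3.$$
The construction is equivariant under conjugation, so the law of $\Xi$ is invariant under the adjoint action. That action on $\mathfrak{su}(n)$ is irreducible. Hence
$$\mathbb E\langle\Xi,A\rangle^2=\frac{\mathbb E\|\Xi\|^2}{n^2-1}\|A\|^2\le CL^2n\|A\|^2,$$
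which proves (21).

By (15), if $t_0\ge4C_1$, at least $N$ steps with $|w|\ge c_0$ occur by time $t_0$, with probability at least $1-C/n$. Condition on the angles and group $N$ of these steps together. Convolution with the other steps cannot increase total variation, so $\mu^f_{t_0}$ is $CL$-smooth.

**Step 4: contraction.** Let $\xi$ have an $\varepsilon$-smooth law, and let $x=x(\theta,u)$ be one further step. By centrality, $e^Ax\xi$ has the law of $e^{A/2}xe^{A/2}\xi$. Given $x$, comparing this with $x\xi$ amounts to translating $\xi$ by $e^{A'/2}e^{A/2}$, where $A'=x^{-1}Ax$.

The path $e^{rA'/2}e^{rA/2}$ in $\mathbf{SU}(n)$ has speed $\|A+A'\|/2$. Its endpoint is therefore $e^{A''}$ for some $A''\in\mathfrak{su}(n)$ with
$$\|A''\|^2\le\|A\|^2-\tfrac14\|A-A'\|^2=\|A\|^2-\tfrac14|w|^2\,\|[uu^*,A]\|^2.$$
Now $\mathbb E\|[uu^*,A]\|^2=2\|A\|^2/(n+1)$ and $\mathbb E|w|^2=2a$. Each step thus multiplies $\varepsilon$ by at most $1-a/(2n+2)$, and leaves the term $C/n$ in (18) unchanged. Averaging over the Poisson number of steps after time $t_0$ gives the factor
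$$\exp\Big(-\frac{na(\tau-t_0)}{2n+2}\Big)\le Ce^{-a\tau/3}.\qquad∎$$

## V. Comparison with Brownian Noise

Both [2] and [3] consider observations perturbed by Brownian noise. We ask when an observation can be told apart from such noise alone.

Let $\mu^{\rm B}_t$ be the law at time $t$ of the diffusion on $G$, started at $I$, with generator
$$na\,\mathbb E_u\big[\partial_{iuu^*}^2\big]=\frac a{n+1}\Delta_{\mathbf{SU}(n)}+\frac an\partial_{iI}^2.$$
Here $\partial_A$ is the invariant vector field of $A$, and the Laplacian refers to the Hilbert–Schmidt metric. This is Brownian motion for a bi-invariant metric on $G$. Let $\nu_t^{\rm B}$ be its image on $M$.

**Theorem 3.** Let $f$ be an even, square integrable density and let $a=a(f)$. Fix $\beta>0$ and put $t=\beta\log n/(\kappa a)$. Then
$$\lim_{n\to\infty}\|\nu_t^f-\nu_t^{\rm B}\|_{\rm TV}=\begin{cases}1,&\beta<1/2,\\0,&\beta>1/2.\end{cases}$$

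*Proof.* We need two facts. First, for fixed $n$, the product with $N$ independent centred Gaussian angles of variance $2ant/N$ converges weakly to $\mu_t^{\rm B}$ as $N\to\infty$. This follows by Taylor expansion in each irreducible representation.

Second, $\mu_\tau^{\rm B}$ is $Ce^{-a\tau/3}$-smooth for $\tau\ge t_0$. Indeed, on a compact manifold with Ricci curvature at least $\varrho>0$, one has $|\nabla e^{r\Delta}F|^2\le\varrho(e^{2\varrho r}-1)^{-1}\sup F^2$ by [21, Theorem 4.7.2]. Apply this on $\mathbf{SU}(n)$, with $\varrho=n/2$ and $r=a\tau/(n+1)$.

Let $\beta>1/2$. Choose $\tau=\varepsilon t$ with $0<\varepsilon\le1/2$ and $2\beta(1-\varepsilon)>1$. We compare each of $\mu^f_t$ and $\mu_t^{\rm B}$ with $\mu^f_{t/2}*\mu^{\rm B}_{t/2}$. In each comparison there is a common smooth factor, either $\mu_\tau^f$ or $\mu_\tau^{\rm B}$. The remaining factors have the form $\mu^f_{t_1}*\mu^{\rm B}_{t_2}$ with $t_1+t_2=t-\tau$.

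Replace their Brownian parts by $N$ Gaussian steps. For large $N$, each resulting angle sequence has a sum within $C/n$ of uniform, and satisfies
$$\mathbb E|S_1-na(t-\tau)|^2\le Cnt,\qquad\mathbb E|S_j|\le2^{j-2}\,\mathbb E\sum_i|w_i|^2\le C2^jnt\quad(j\ge2).$$
Since $T=\kappa\operatorname{Re}S_1/n$, the analogue of (16) holds. Couple the sums of the angles and apply Lemma 1 with $\rho=22e^{-\kappa a(t-\tau)}$. This gives
$$n\,\mathbb E[\chi_{\mathcal E}\|\Psi-\Psi'\|_\infty]\le C\big(\rho\sqrt{nt}+nt\rho^2\big)=o(1).$$
Proposition 4 bounds each distance by $n^{-c}$, uniformly for large $N$. Total variation is lower semicontinuous under weak convergence, so the bound passes to the limit.

Let $\beta<1/2$. For Gaussian steps, $T\to\kappa at$ and $c^{\rm emp}(2)\to1-4a$ in probability as $N\to\infty$. By Propositions 1 and 2(i), the closed set
$$\{|\operatorname{tr}W|\ge1,\ |c_n(2)-1+4a|\le n^{-c}\}$$
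has probability at least $1-2n^{-2}$ for large $N$. The same is therefore true under $\nu_t^{\rm B}$.

Under $\nu_t^f$, on the other hand, $c_n(2)\to f_2$ in probability. Since $1-\cos2\theta<4(1-\cos\theta)$ for $\theta\ne0$, we have $f_2>1-4a$. The statistic $c_n(2)$ thus separates the two laws. ∎

## VI. Conclusion

On three families of compact symmetric spaces of growing rank, one observation at time $t$ determines about $\log n/(\kappa at)$ Fourier coefficients of the angle distribution. This gives a cutoff at each of the times $t_{\rm mix}/k$, the exact minimax risk of decompounding, and a sharp threshold for the diffusion approximation.

We have not determined the cutoff windows, or the minimax lower bound when $t=O(\log\log n)$. The proofs cover neither orthogonal and symplectic groups nor Grassmannians with unequal blocks. It also remains to find how the thresholds move when the number of observations is a power of $n$.
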